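# Graph Game Forms: Size versus Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph game form defines a monotone boolean function by letting the input modify a game on a finite graph and asking who wins. If the winning condition can be chosen freely, every monotone function has a form of linear size. We show that this conciseness has to be paid for with memory.

Suppose that the winning condition lets both players play optimally with $M$ memory states on every finite arena, where arenas may have uncoloured edges and memory is updated only on coloured ones. Then a form with $K$ edges that defines bipartite perfect matching satisfies $KM\ge 2^{n^{1/3-o(1)}}$. For Andreev's function on polynomials of degree less than $d$ over $\mathbb F_n$, with $d\to\infty$ and $d=n^{o(1)}$, we determine the whole trade-off: for every $M\le n^d$, the least size is $n^{(1+o(1))d}/M$.

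Nothing else is assumed about the winning condition. The results extend to real-valued payoffs, and to chance moves if the memory bound holds in their presence. In particular, they give exponential lower bounds for forms built from mean-payoff, discounted or simple stochastic games with arbitrary real data. The proof recasts Razborov's approximation method as a game with the same winning condition.

## 1 Introduction

A monotone circuit can be read as a game: one player moves at the $\vee$-gates, the other at the $\wedge$-gates, and the input decides who wins at each leaf. Pauly's *graph game forms* [17, Section 3] extend this to graphs with cycles. Runs that never reach an input leaf are judged by an arbitrary prefix-independent winning condition. Pauly showed that the definable functions are exactly the monotone ones, and that reachability conditions already suffice. He then asked how reachability forms compare in size with circuits.

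We ask a different question: *how much of a function can be hidden in the winning condition?*

Without a restriction, all of it can. Let $f$ be a non-constant monotone function of $m$ variables. Player 2 repeatedly names a variable. Each time, Player 1 may stop the game, and she then wins iff that variable is true. If she never stops, she wins iff $f$ accepts the set of variables named only finitely often. This game has $O(m)$ edges and defines $f$. Its winning condition is a Muller condition for which Player 1 has positional strategies on every arena. Player 2, however, may need a great deal of memory on other arenas.

Our main result (Theorem 4) shows that this is unavoidable. For explicit functions, one of which is in P, the size of a form times the memory of its winning condition is exponential. The condition may depend on the function, and need not be prefix-independent, $\omega$-regular or computable. For Andreev's function with $d$ in the range above, no winning condition does substantially better than the game just described (Corollary 6).

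Such bounds cannot be obtained by converting forms into boolean circuits, since even forms of memory 1 can be exponentially smaller than circuits with negations (Proposition 21 in the appendix). We instead build an auxiliary game in which the players negotiate over small pieces of the input. Section 3 provides the combinatorial ingredients, and Section 4 analyses that game. Section 5 draws the consequences for positionally determined games.

### 1.1 Potentially related work

The approximation method is due to Razborov [21], and gave exponential bounds in the hands of Andreev [4] and of Alon and Boppana [1]. We use Rossman's probabilistic closure operator [23], in the manner of Cavalar, Kumar and Rossman [8]. The sunflower lemmas we need are taken from [2, 19] and [7].

The method is known to apply to monotone circuits with cycles [15], which correspond to reachability forms, and to acyclic circuits with monotone real gates [12, 18]. Parity forms without chance can be converted into monotone circuits of quasi-polynomial size using [5], which yields lower bounds with a loss in the exponent. We are not aware of an earlier lower bound that covers all positionally determined conditions, or of an earlier trade-off between the size of a form and memory.

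For memory 1, our bounds match the circuit bounds of [7] and [8] up to logarithmic factors in the exponent. Rao [20] has since improved the circuit bound for matching to $\exp(\Omega(\sqrt n))$. We do not transfer that improvement.

Our notion of memory is the $\varepsilon$-memory of Casares and Ohlmann [6], restricted to finite arenas. For Muller conditions, this is the quantity determined in [10]. The device of letting one player offer a set from which the other must choose is borrowed from [16, 6], where it serves to construct universal graphs.

## 2 Introducing memory for graph game forms

We identify inputs $x\in\{0,1\}^m$ with subsets of $[m]$. Logarithms are to base 2.

**Definition 1.** An *arena* over a finite set $\Gamma$ of colours is a finite directed multigraph $(V,E)$ with a starting vertex $s$ and a partition $V=V_0\cup V_1\cup V_2$. Every vertex has an outgoing edge. Edges may carry a colour, and every cycle contains a coloured edge. Each *chance vertex* $v\in V_0$ has a probability distribution of full support on its outgoing edges.

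Player $j$ chooses the next edge at vertices in $V_j$. A *strategy* makes this choice as a function of the history. Every run produces an infinite word of colours, which is evaluated by a *payoff* $\pi:\Gamma^\omega\to\mathbb R$. In the presence of chance, $\pi$ must be bounded and Borel. A winning condition $C\subseteq\Gamma^\omega$ is identified with its indicator function.

A strategy of Player 1 *secures* $\alpha$ if the expected payoff is at least $\alpha$ against every strategy of Player 2. For Player 2, read "at most". If both players can secure $\alpha$, then $\alpha$ is the *value* of the arena, written $\operatorname{val}$.

**Definition 2.** An *$M$-state strategy* of Player $j$ consists of a set $Q$ of at most $M$ states, an initial state, a move function $Q\times V_j\to E$, and an update function $Q\times E\to Q$ that leaves the state unchanged on uncoloured edges.

A payoff *has memory $M$* if every arena without chance vertices has a value that both players secure by $M$-state strategies. It has memory $M$ *with chance* if this holds for all arenas.

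**Definition 3.** A *graph game form* $G$, or *form* for short, is an arena with a payoff, in which some edges leaving $V_1\cup V_2$ carry a *guard* $i\in[m]$. Every vertex must have an unguarded outgoing edge.

For $x\subseteq[m]$, the arena $G_x$ is obtained by deleting the edges of Player 1 with a guard outside $x$, and the edges of Player 2 with a guard in $x$. The form *defines* $f:\{0,1\}^m\to\{0,1\}$ if
$$\operatorname{val}(G_x)>\operatorname{val}(G_y)\qquad\text{whenever } f(x)=1\text{ and } f(y)=0 .$$
Its *size* is its number of edges. It *has memory $M$* if its payoff does, with chance in case $V_0\neq\emptyset$.

No minimal gap between the two values is required.

The single-output forms of [17], with any counters unfolded, fit this definition. Colour each edge by its source, and suppose that the prefix-independent condition $C$ has memory $M$. If $C$ is empty or contains all words, the form can be described by a Büchi condition instead. Otherwise, optimal play in the one-vertex arenas having a loop of each colour yields a winning and a losing periodic word, each of period at most $M$. Add a cycle for each word. Turn the $i$-th input leaf into a vertex of Player 1, with an unguarded edge to the losing cycle and an edge guarded by $i$ to the winning one. The size grows by at most $m+2M$.

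We consider two functions of $m=n^2$ variables.

- $\mathrm{Match}_n$ accepts a subgraph of $K_{n,n}$ iff it contains a perfect matching.
- For prime $n$ and $1\le d\le n$, Andreev's function $\mathrm{Poly}_{n,d}$ accepts a subset of $\mathbb F_n^2$ iff it contains the graph of a polynomial of degree less than $d$.

**Theorem 4.** There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $f$ be defined by a form of size $K$ and memory $M$.

1. If $f=\mathrm{Match}_n$, then $KM\ge 2^{c(n/\log^2 n)^{1/3}}$.
2. If $f=\mathrm{Poly}_{n,d}$ with $d=\lfloor n/(2\log n)\rfloor$, then $KM\ge 2^{cn/\log n}$.
3. If $f=\mathrm{Poly}_{n,d}$ with any $d$, then $KM\ge\big(cn/(d\log n)^2\big)^d$.

In the other direction, we can interpolate between the game from the introduction and a disjunctive normal form.

**Proposition 5.** Let $f$ be a non-constant monotone function with $N$ minimal accepted sets, and let $1\le M\le N$. Then $f$ is defined by a chance-free form of size $(3m+1)\lceil N/M\rceil+1$ and memory $M$. Its winning condition is prefix-independent, and Player 1 needs only one state on every chance-free arena.

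*Proof.* The colours are the subsets of $[M]$. Player 1 wins iff some $j\in[M]$ occurs in the colours of only finitely many moves. This is a Rabin condition, so she has positional strategies [25]. Player 2 has a generalized Büchi objective. For this it suffices to remember which $j$ he is currently waiting for, which takes $M$ states and depends only on the colours.

Distribute the minimal accepted sets over $\lceil N/M\rceil$ lists of length $M$, repeating entries if necessary. Player 1 first chooses a list $A_1,\dots,A_M$ by moving to its hub. At the hub, Player 2 chooses $i\in[m]$. Player 1 then either returns to the hub with colour $\{j: i\in A_j\}$, or takes an edge guarded by $i$ to a common sink. The sink has a loop of colour $\emptyset$. All other edges are uncoloured.

If $f(x)=1$, Player 1 chooses a list with some $A_j\subseteq x$, and moves to the sink as soon as she can. Then $j$ never occurs. If $f(x)=0$, Player 2 cycles through all $i\notin x$. Every $A_j$ contains such an $i$, so he wins. ∎

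In the arenas $G_x$ of this proof, Player 2 gets by with $m$ states. It is therefore essential that Definition 2 speaks about all arenas.

Since $\mathrm{Poly}_{n,d}$ has $n^d$ minimal accepted sets, Proposition 5 gives forms of size $O(n^{d+2}/M)$. Together with Theorem 4(3), we obtain:

**Corollary 6.** Let $d\to\infty$ with $d=n^{o(1)}$. Uniformly for $1\le M\le n^d$, the least size of a form of memory $M$ defining $\mathrm{Poly}_{n,d}$ is $n^{(1+o(1))d}/M$.

## 3 Resistant functions

We first isolate what the proof needs to know about $f$. No games occur in this section.

Let $Y$ be a random subset of $[m]$. A family $\mathcal P$ of at least two sets of the same size, with intersection $Z$, is a *$(Y,\delta)$-sunflower* if
$$\Pr[\,\text{no }P\in\mathcal P\text{ satisfies }P\setminus Z\subseteq Y\,]\le\delta .$$
Note that $Z$ is a proper subset of every member of $\mathcal P$.

**Definition 7.** Let $B\ge1$. A function $f$ is *$B$-resistant* if there are random inputs $X,Y$, an integer $w\ge1$ and a real $r\ge1$ with the properties below. Here $\mathcal S$ is the family of all sets $S$ with $|S|\le 2w$ and $\Pr[S\subseteq X]>0$, and
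$$p_t=\max_{|S|=t}\Pr[S\subseteq X],\qquad \delta=\frac1{B|\mathcal S|^2}.$$

- **(R1)** $f(X)=1$ always, and $\Pr[f(Y)=0]\ge 1/2$.
- **(R2)** $\sum_{t=1}^{2w}r^tp_t\le 1/2$ and $\sum_{t=w+1}^{2w}(4r)^tp_t\le 1/B$.
- **(R3)** For $1\le\ell\le2w$, every family of more than $r^\ell$ members of $\mathcal S$ of size $\ell$ contains a $(Y,\delta)$-sunflower.

Property (R3) is supplied by two known results, stated in this form as Lemmas 1 and 2 of [7].

**Fact 8.** There is a constant $c_0$ such that for $0<\delta\le1/4$ and $\ell\ge1$:

1. ([2, 19]) If $Y$ is a uniformly random subset of $[m]$, then every family of at least $(c_0\log(\ell/\delta))^\ell$ sets of size $\ell$ contains a $(Y,\delta)$-sunflower.
2. ([7]) Label the vertices of $K_{n,n}$ by $0$ and $1$, uniformly subject to the number of $1$s being odd. Let $Y$ consist of the edges whose ends have equal labels. Then every family of at least $(c_0\ell\log^2(\ell/\delta))^\ell$ matchings with $\ell$ edges contains a $(Y,\delta)$-sunflower.

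**Proposition 9.** There are constants $\gamma>0$ and $c_1\ge1$ such that for large $n$:

1. $\mathrm{Match}_n$ is $2^w$-resistant for $w=\lfloor\gamma(n/\log^2n)^{1/3}\rfloor$.
2. $\mathrm{Poly}_{n,d}$ with $d=\lfloor n/(2\log n)\rfloor$ is $2^w$-resistant for $w=\lfloor\gamma n/\log n\rfloor$.
3. If $r=c_1d\log n$ satisfies $8r\le\sqrt n$, then $\mathrm{Poly}_{n,d}$ is $\frac12\big(n/(16r^2)\big)^d$-resistant.

*Proof.* In the third case put $w=d$. In all cases $B\le n^w$ and $2\le|\mathcal S|\le(n^2+1)^{2w}$. Hence $\delta\le1/4$ and $\log(2w/\delta)=O(w\log n)$, with an absolute constant.

For $\mathrm{Match}_n$, let $X$ be a uniformly random perfect matching, so that $p_t=(n-t)!/n!\le(e/n)^t$. Take $Y$ from Fact 8(2). It has no perfect matching, because the vertices labelled $1$ would have to be matched among themselves. Property (R3) holds with $r=O(w^3\log^2n)$. For small $\gamma$ we have $er/n\le1/8$, and the sums in (R2) are at most $1/7$ and $2^{-w}$.

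For $\mathrm{Poly}_{n,d}$, let $X$ be the graph of a uniformly random polynomial of degree less than $d$, so that $p_t\le n^{-\min(t,d)}$. Let $Y$ be uniform. In both remaining cases $d\log n\le n/2$, so $\Pr[f(Y)=1]\le n^d2^{-n}\le1/2$. By Fact 8(1), property (R3) holds with $r=c_1w\log n$ for a suitable $c_1$.

In the second case, a small $\gamma$ ensures $2w\le d$ and $r/n\le1/8$, which gives (R2) as before. In the third case, $p_t\le n^{-t/2}$ for $t\le2d$, so the first sum is at most $1/7$. The second is at most $2(4r)^{2d}n^{-d}=1/B$. ∎

Now fix data as in Definition 7. Call $\mathcal F\subseteq\mathcal S$ *closed* if it contains every $S\in\mathcal S$ with
$$\Pr[\,S\subseteq Y,\text{ and no member of }\mathcal F\text{ is a subset of }Y\,]\le\delta. \tag{$*$}$$
A closed family contains all supersets of its members that lie in $\mathcal S$. Condition $(*)$ persists when $\mathcal F$ grows. So every $\mathcal F$ lies in a least closed family $\overline{\mathcal F}$, obtained by adding sets satisfying $(*)$ one at a time.

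An input $y$ *refutes* $\mathcal F$ if it contains a member of $\overline{\mathcal F}$ but no member of $\mathcal F$.

**Lemma 10.** For each $\mathcal F\subseteq\mathcal S$, the probability that $Y$ refutes $\mathcal F$ is at most $|\mathcal S|\delta$.

*Proof.* Fix a sequence of additions leading from $\mathcal F$ to $\overline{\mathcal F}$. If $Y$ refutes $\mathcal F$, consider the first added set contained in $Y$. The event in $(*)$ for that addition has occurred. There are at most $|\mathcal S|$ additions. ∎

For a closed family $\mathcal D$ and $T\in\mathcal S$, a *$\mathcal D$-extension* of $T$ is a set $T'\supsetneq T$ that is inclusion-minimal among the members of $\mathcal D$ containing $T$.

**Lemma 11.** For each $\ell\ge1$, there are at most $r^\ell$ $\mathcal D$-extensions $T'$ of $T$ with $|T'\setminus T|=\ell$.

*Proof.* Otherwise, by (R3), the sets $T'\setminus T$ include a $(Y,\delta)$-sunflower $\mathcal P$, say with intersection $Z$. The set $T\cup Z$ lies in $\mathcal S$.

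Suppose that $T\cup Z\subseteq Y$ and that $Y$ contains no member of $\mathcal D$. Then no $P\in\mathcal P$ has $P\setminus Z\subseteq Y$, because $T\cup P\in\mathcal D$. So this event has probability at most $\delta$, and $T\cup Z\in\mathcal D$ by closedness. This contradicts the minimality of the sets $T\cup P$. ∎

## 4 Proving the main theorem

**Theorem 12.** If a $B$-resistant function is defined by a form of size $K$ and memory $M$, then $KM>B/4$.

Fix a $B$-resistant function $f$, with data as in Definition 7. Fix also a form $G$ of size $K$ and memory $M$ with $KM\le B/4$. We show that $G$ does not define $f$.

We first reduce the out-degrees. Suppose a vertex has outgoing edges $e_1,\dots,e_k$ with $k\ge3$, ordered so that $e_k$ is unguarded. Replace it by a chain of $k-1$ vertices of the same type, entered at the first and linked by uncoloured, unguarded edges. The $j$-th vertex receives $e_j$, and the last also receives $e_k$. At chance vertices, use the corresponding conditional probabilities.

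This preserves the value of every $G_x$. We may thus assume that $G$ has at most $K$ vertices, and that each has at most two outgoing edges, of which at most one is guarded.

**Definition 13.** The *approximation game* $\widehat G$ has the same payoff as $G$. For each vertex $v$ of $G$ it has the following vertices.

- $(v,S)$ for $S\in\mathcal S$. Here Player 1 *offers* a non-empty family $\mathcal F\subseteq\mathcal S$ with $S\in\overline{\mathcal F}$, by taking an uncoloured edge to $\langle v,\mathcal F\rangle$.
- $\langle v,\mathcal F\rangle$ for non-empty $\mathcal F\subseteq\mathcal S$. Here Player 2 *answers* with some $T\in\mathcal F$, by taking an uncoloured edge to $[v,T]$.
- $[v,T]$ for $T\in\mathcal S$, of the same type as $v$. Each edge from $v$ to $u$ in $G_T$ gives an edge from $[v,T]$ to $(u,T)$, with the same colour and probability, if any.

The game starts at $(s,\emptyset)$.

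The offer $\{S\}$ is always available, and every cycle of $\widehat G$ projects to a closed walk in $G$. So $\widehat G$ is an arena, and it has chance vertices only if $G$ does. Let $\alpha$ be its value, and let $\sigma$ and $\tau$ be $M$-state strategies of Players 1 and 2 securing $\alpha$.

The next two lemmas transfer these strategies to arenas $G_z$ in the same way. The player accompanies the real run by a *shadow run* in $\widehat G$. In the shadow run, the player follows the given strategy and also supplies the opponent's offers or answers. The moves at the vertices $[v,T]$ are the same as the real moves, including those of chance.

Suppose this can always be continued. Then every strategy of the real opponent induces a strategy of the shadow opponent, and the colour sequences of the two runs have the same distribution. Hence the player secures $\alpha$ in $G_z$.

**Lemma 14.** There is an input $y$ with $f(y)=0$ and $\operatorname{val}(G_y)\ge\alpha$.

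*Proof.* The strategy $\sigma$ makes at most $KM|\mathcal S|$ different offers. By Lemma 10, $Y$ refutes one of them with probability at most $KM|\mathcal S|^2\delta\le1/4$. By (R1), there is a $y$ with $f(y)=0$ that refutes none of them.

Player 1 maintains a shadow run following $\sigma$, in which every visited vertex $(v,S)$ has $S\subseteq y$. This holds at the start. When $\sigma$ offers $\mathcal F$ at $(v,S)$, we have $S\in\overline{\mathcal F}$. Since $y$ does not refute $\mathcal F$, some $T\in\mathcal F$ is a subset of $y$. She uses the first such $T$, in a fixed order, as the answer.

Since $T\subseteq y$, every edge of Player 1 in $G_T$ is present in $G_y$, and every edge of Player 2 in $G_y$ is present in $G_T$. So if $v\in V_1$, she can copy the move of $\sigma$ at $[v,T]$ into the real run. Otherwise she can copy the real move into the shadow run. The shadow run arrives at some $(u,T)$ with $T\subseteq y$, as required. ∎

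The other direction is harder. Player 2 has to make offers that lead $\tau$ to answer with the parts of the input that matter, and he has to keep this up forever. A fresh risk of failure at every move would be useless. The memory bound allows us to incur the risk only once per vertex of $G$ and memory state.

**Lemma 15.** There is an input $x$ with $f(x)=1$ and $\operatorname{val}(G_x)\le\alpha$.

*Proof.* **Refused sets.** A *configuration* $\kappa=(v,S,\mu)$ consists of a vertex $(v,S)$ and a state $\mu$ of $\tau$. We say that $\kappa$ *refuses* $U\in\mathcal S$ if there is no offer at $(v,S)$ to which $\tau$, starting there in state $\mu$, answers $U$. Let $\mathcal R_\kappa$ be the family of refused sets, and let $\mathcal D_\kappa=\overline{\mathcal R_\kappa}$.

If $\mathcal R_\kappa$ is non-empty, then $S\notin\mathcal D_\kappa$. Otherwise $\mathcal R_\kappa$ would itself be a legal offer, and $\tau$ would have to answer with a refused set.

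Let $x$ be a value that $X$ takes with positive probability. Call $\kappa$ *open for $x$* if it refuses no subset of $x$ of size at most $w$. We claim:

> **(†)** If $S\subseteq x$, $|S|\le w$, and $\kappa=(v,S,\mu)$ is not open for $x$, then $x$ contains a $\mathcal D_\kappa$-extension of $S$.

Indeed, let $U\subseteq x$ be refused, with $|U|\le w$. Then $S\cup U$ lies in $\mathcal S$, and hence in $\mathcal D_\kappa$, whereas $S\notin\mathcal D_\kappa$. A minimal member of $\mathcal D_\kappa$ between $S$ and $S\cup U$ is the required extension.

**Derivable sets.** Fix a vertex $v$ of $G$ and a state $\mu$. For each $T\in\mathcal S$, at most two configurations $(u,T,\mu')$ arise from $[v,T]$ in state $\mu$ by taking one edge. Call them the *successors* of $[v,T,\mu]$.

The *$(v,\mu)$-derivable* sets are the members of $\mathcal S$ that can be reached from $\emptyset$ by steps of the following two kinds:

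- (a) pass from $T$ to $T\cup\{i\}$, where $i\notin T$ is the guard of an edge leaving $v$;
- (b) pass from $T$ to a $\mathcal D_\kappa$-extension of $T$, where $\kappa$ is a successor of $[v,T,\mu]$.

This notion does not depend on $x$. By Lemma 11, at most $1+2r^\ell\le3r^\ell$ steps from a given set add exactly $\ell$ elements. Summing over the ways to write $t\geq 1$ as an ordered sum of $k$ positive integers, the number of derivable sets of size $t$ is at most
$$\sum_{k=1}^t\binom{t-1}{k-1}3^kr^t\le(4r)^t .$$

**Choosing $x$.** By (R2), the probability that $X$ contains a $(v,\mu)$-derivable set of size greater than $w$, for some pair $(v,\mu)$, is at most $KM/B\le1/4$.

Let $\kappa_0=(s,\emptyset,\mu_0)$ be the initial configuration. By (†), Lemma 11 and (R2), the probability that $\kappa_0$ is not open for $X$ is at most $\sum_{t=1}^{2w}r^tp_t\le1/2$.

Fix a value $x$ of $X$, of positive probability, for which neither event occurs. Then $f(x)=1$. For each $(v,\mu)$, let $T_{v,\mu}$ be an inclusion-maximal $(v,\mu)$-derivable subset of $x$. The set $T=T_{v,\mu}$ has three properties.

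1. $|T|\le w$, by the choice of $x$.
2. The vertex $v$ has the same outgoing edges in $G_T$ and in $G_x$. Otherwise the guard at $v$ would lie in $x\setminus T$, and step (a) would contradict maximality.
3. Every successor of $[v,T,\mu]$ is open for $x$. Otherwise (†) and step (b) would contradict maximality.

**The strategy.** Player 2 maintains a shadow run following $\tau$, all of whose configurations are open for $x$. This holds for $\kappa_0$.

Suppose the run is in an open configuration $(v,S,\mu)$. By property 1, the set $T=T_{v,\mu}$ is not refused, so he can supply an offer to which $\tau$ answers $T$. The two edges taken are uncoloured. The shadow run therefore reaches $[v,T]$ with $\tau$ still in state $\mu$.

By property 2, the moves at $[v,T]$ are exactly the real moves at $v$. If $v\in V_2$, he copies the move of $\tau$ into the real run. Otherwise he copies the real move into the shadow run. By property 3, the next configuration is open again. ∎

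*Proof of Theorem 12.* Lemmas 14 and 15 give $\operatorname{val}(G_x)\le\alpha\le\operatorname{val}(G_y)$ with $f(x)=1$ and $f(y)=0$. So $G$ does not define $f$. ∎

*Proof of Theorem 4.* Parts 1 and 2 follow from Theorem 12 and Proposition 9. For part 3, let $r=c_1d\log n$. If $8r\le\sqrt n$, the same results give
$$KM>\tfrac18\big(n/(16r^2)\big)^d\ge\big(n/(128r^2)\big)^d .$$
If $8r>\sqrt n$, the last expression is less than $1$, and the bound is trivial. ∎

The convention that memory is not updated on uncoloured edges was used only in the final part of the proof of Lemma 15. Without it we obtain a weaker trade-off, which is still exponential for $M\le n^{1-\epsilon}$.

**Addendum 16.** Suppose that Definition 2 is relaxed to allow updates on all edges. For large $n$, a form of size $K$ and memory $M$ defining $\mathrm{Poly}_{n,d}$ with $d=\lfloor n/(2\log n)\rfloor$ then satisfies $8KM\ge2^{\gamma n/(M\log n)}$.

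*Proof.* Put $w=\lfloor\gamma n/(M\log n)\rfloor$ and $B=2^w$. It suffices to show $KM>B/4$, and we may assume $w\ge1$. The choices in the proof of Proposition 9(2) now give $Mr/n\le1/8$. So (R1)–(R3) hold, even with $4Mr$ in place of $4r$ in (R2).

Lemma 14 is unaffected. In Lemma 15, allow step (b) for every configuration $(u,T,\mu')$ with $u$ an out-neighbour of $v$ and $\mu'$ arbitrary. There are at most $2M$ of these, so at most $((2M+2)r)^t\le(4Mr)^t$ sets of size $t$ are derivable. We choose $x$ and the sets $T$ as before. Property 3 now holds in whichever state $\tau$ reaches $[v,T]$, so the shadow run can again be continued forever. ∎

**Open Question 17.** Does Theorem 4 remain true when memory may be updated on uncoloured edges?

## 5 Application to positionally determined games

Positional determinacy is usually stated for arenas in which every edge is coloured. We check that uncoloured edges make no difference in the main cases.

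**Proposition 18.** Parity conditions, mean payoff (the lower limit of the average weight) and discounted sum with a factor $\lambda\in(0,1)$ have memory 1 with chance.

*Proof.* When all edges are coloured, both players have optimal positional strategies in these games. See [9] for parity, [14, 11] for mean payoff, and [24] for discounted sum.

Given an arbitrary arena, let $H=|V|$, and let $h(v)<H$ be the length of a longest uncoloured path ending in $v$. Replace each uncoloured edge from $u$ to $v$ by a path of length $h(v)-h(u)$. Replace each coloured edge from $u$ to $v$ by a path of length $H+h(v)-h(u)$, and put its colour on edge number $H-h(u)$ of that path. Give all remaining edges weight $0$, or a least significant priority.

No new choices arise, and the $k$-th original colour of any run now appears at step $kH-h(s)$. The parity condition is unchanged, and the mean payoff is divided by $H$. With discount factor $\lambda^{1/H}$, the discounted sum is multiplied by a positive constant. So optimal positional strategies carry over. ∎

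**Proposition 19.** Let $C$ be prefix-independent. Suppose that in every chance-free arena with all edges coloured, one of the players has a positional winning strategy. Then $C$ has memory 1.

*Proof.* Label the uncoloured edges by $\varepsilon$. Call a finite word over $\Gamma\cup\{\varepsilon\}$ *good* if erasing $\varepsilon$ leaves either the empty word or a word $u$ with $u^\omega\in C$. Call it *bad* otherwise. By prefix-independence, both classes are closed under rotation.

They are also closed under concatenation. For non-empty good words $u,u'$ over $\Gamma$, consider two cycles with these labels that share only the starting vertex, with all vertices owned by Player 2. He has no positional winning strategy, so every run is in $C$, and $uu'$ is good. The argument for bad words is dual.

In the *first-cycle game* on an arena, play stops as soon as a cycle is closed, and Player 1 wins iff its label is good. Aminof and Rubin [3] proved that if good and bad words are both closed under rotation and concatenation, then one player has a positional winning strategy in this game.

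Say this is Player 1; the other case is symmetric. Fix her strategy and restrict to the reachable vertices. Every remaining simple cycle is good, since it can occur as the first cycle. By the closure properties, every closed walk is good.

Form a new arena on these vertices, all owned by Player 2. It has an edge of colour $a$ for each path consisting of uncoloured edges followed by one edge of colour $a$. All its cycles are good, so Player 2 has no positional winning strategy. By hypothesis, all its runs are in $C$. Hence the strategy of Player 1 wins the original game. ∎

**Corollary 20.** Defining $\mathrm{Match}_n$ requires size $2^{\Omega((n/\log^2n)^{1/3})}$, and defining the function of Theorem 4(2) requires size $2^{\Omega(\sqrt m/\log m)}$, in each of the following classes:

1. parity, mean-payoff and discounted forms, with or without chance, and with arbitrary priorities, real weights and probabilities;
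2. chance-free forms with any prefix-independent winning condition that is positionally determined for both players on finite edge-coloured arenas.

Simple stochastic games belong to the first class, since reaching an absorbing target is a parity condition.

The corollary can be read as a statement about reductions. Suppose perfect matching is reduced to one of these games in such a way that each edge of the input graph only adds moves for Player 1 or removes moves of Player 2. Then the resulting games have exponentially many edges, however much time the reduction takes and however large its weights are.

## 6 Conclusion

Arbitrary winning conditions give all monotone functions forms of linear size, even if one player is required to be positional. Bounding the memory of both players, in the sense of Definition 2, restores exponential lower bounds. For Andreev's function in the range of Corollary 6, memory $M$ saves a factor of $M$ in size, and no more up to the lower-order term in the exponent.

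The proof uses the winning condition only once, to obtain optimal strategies in the approximation game. Any further function shown to be resistant therefore receives a lower bound for all these classes of games. Besides Question 17, it remains open whether the bound for matching can be raised to the circuit bound of [20].

## Additional remarks

The following shows that forms of memory 1 admit no efficient simulation by boolean circuits. It uses payoffs of the kind studied by Kozachinskiy [13], and a counting argument like Rosenbloom's for real circuits [22].

**Proposition 21.** For even $m$, some function of $m$ variables is defined by a chance-free form of size $O(m)$ with a winning condition of memory 1 (not necessarily prefix-independent), but requires boolean circuits of size $\Omega(2^{m/2}/m)$.

*Proof.* Assign to each colour $\xi$ a non-decreasing, $\frac12$-Lipschitz map $g_\xi:\mathbb R\to\mathbb R$, and put
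$$\pi(\xi_1\xi_2\dots)=\lim_{j\to\infty}g_{\xi_1}\circ\dots\circ g_{\xi_j}(0).$$

This payoff has memory 1. In a chance-free arena, let $g_e$ be the map of the colour of $e$, or the identity if $e$ is uncoloured. Consider the equations $z_v=\max_{e:v\to u}g_e(z_u)$ for $v\in V_1$, and the same with $\min$ for $v\in V_2$. Every path of $|V|$ edges contains a coloured edge, so the $|V|$-th iterate of the right-hand side is a contraction. Hence there is a solution $z$. If Player 1 always takes a maximizing edge, then $z_s\le g_{\xi_1}\circ\dots\circ g_{\xi_j}(z_u)$ whenever the run reaches $u$ with colours $\xi_1\dots\xi_j$. So she secures $z_s$, and dually so does Player 2. Every condition $\{\pi\ge\beta\}$ then has memory 1 as well.

Let $m=2k$, and read the input as two $k$-bit numbers $a$ and $b$. Choose $\theta:\{0,\dots,2^k-1\}\to\mathbb N$ with $\theta(0)=0$ and increments in $\{0,1\}$. Extend it to a non-decreasing, 1-Lipschitz map on $\mathbb R$. We use finitely many numerical colours $\xi$ with $g_\xi(t)=\xi+t/2$, and one colour $\#$ with $g_\#(t)=2^k\theta(t/2^{k+1})$.

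The form is a path owned by Player 1. It consists of $k$ steps, an edge of colour $\#$, another $k$ steps, and a loop of colour $0$. Each step has an unguarded edge of colour $0$ and a parallel guarded edge. For $0\le j<k$, the guarded edge of step $j$ in the first part has colour $4^j$ and is guarded by bit $j$ of $a$. In the second part it has colour $2^{k+1}4^j$ and is guarded by bit $j$ of $b$.

The value for $\pi$ is $a+\theta(b)$. With the winning condition $\{\pi\ge2^k-1\}$, the function defined by the form determines $\theta$. We thus obtain $2^{2^k-1}$ different functions, whereas there are only $2^{O(L\log(L+m))}$ circuits of size $L$. ∎
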